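# Tilting Calibrates the Surrogate: A Fourth-Root Law for Acquisition-Tilted Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acquisition-tilted search draws designs from a generative model and reweights them with a Gaussian process (GP) surrogate. Existing analyses count the randomness of the tilt as a loss, and they use confidence intervals that hold for every adaptive design. These intervals are $\sqrt\gamma$ times wider than fixed-design intervals, where $\gamma$ is the information gain, and they give regret $\tilde O(\gamma\sqrt T)$. We show that a suitable tilt removes much of this inflation. Consider any kernel, and any selection rule that responds softly to uncertainty and weighs it $b$ times as heavily as the mean. Once $b$ exceeds $\gamma^{1/4}$ by a polylogarithmic factor, the ordinary GP posterior is calibrated with width $\tilde O(1+\sqrt\gamma/b)$. A tilt of the standardised upper confidence bound therefore has regret $\tilde O(\gamma^{3/4}\sqrt T)$, without sample splitting, restarts or elimination. With $b\approx\sqrt\gamma$, it has fixed-design confidence intervals and simple regret $\tilde O(\sqrt{\gamma/T})$, and it keeps the cumulative regret bound of GP-UCB. The width, the threshold $\gamma^{1/4}$ and the exponent $3/4$ are all sharp for this family of policies.

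## 1 Introduction

A generative model can propose far more molecules, sequences or programs than a laboratory can test. The Large Discovery Model (LDM) of Yu et al. (2026) fits a GP to the experiments run so far and samples the next one from $\pi(x)\propto p(x)\exp\{\eta\,a(x)\}$. Here $p$ is the proposal distribution, or *reservoir*, and $a$ is an acquisition function. The case for this architecture rests on the surrogate reporting its uncertainty correctly.

**Definition 1 (Calibration).** *A run is calibrated with width $H$ on a set of designs if, throughout the run, the posterior mean $\mu$ and standard deviation $\sigma$ satisfy $|\mu(x)-R(x)|\le H\sigma(x)$ on that set, where $R$ is the true reward.*

The regret theorem of Yu et al. assumes calibration. For experiments fixed in advance, a logarithmic width suffices. For experiments chosen using the surrogate, the known width is of order $\sqrt\gamma$, and this cannot be improved for general adaptive designs (Lattimore, 2023; Hu and Simchi-Levi, 2026). The resulting regret bound is that of GP-UCB plus a penalty for sampling instead of maximising. On this account, a finite tilt has no statistical benefit.

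We show that it has one. Under a soft tilt, observation noise can change the sampling probabilities only slightly. Feedback through the posterior variance does not amplify these changes. The experiments therefore stay close to a design that is independent of the noise.

We prove three results. The first is a calibration theorem for all soft selection rules, for every kernel and every fixed stream of candidates. The second turns it into the guarantees below. The third shows that the width, the threshold and the cumulative regret are attained. The table omits logarithmic factors.

| Policy using the ordinary posterior | Width | Cumulative regret | Simple regret |
|---|---|---|---|
| GP-UCB, and earlier analyses of its tilt | $\gamma^{1/2}$ | $\gamma\sqrt T$ | $\gamma/\sqrt T$ |
| Maximum variance, ignoring rewards | $1$ | $T$ | $\sqrt{\gamma/T}$ |
| This paper, $b\approx\gamma^{1/2}$ | $1$ | $\gamma\sqrt T$ | $\sqrt{\gamma/T}$ |
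| This paper, $b\approx\gamma^{1/4}$ | $\gamma^{1/4}$ | $\gamma^{3/4}\sqrt T$ | $\gamma^{3/4}/\sqrt T$ |

To our knowledge, the last row is the first bound $\gamma^a\sqrt T$ with $a<1$, for general kernels, for a policy that sees rewards only through the ordinary posterior. Methods that split or discard data attain $a=1/2$.

Sections 2–4 give the setting, the policy and the algorithm. Section 5 states the upper bounds and Section 6 the lower bounds. Section 7 discusses earlier work. All proofs are in Appendix B.

## 2 Search and Calibration in Open-Ended Design Spaces

Let $\mathcal X$ be a design space with kernel $k$ and feature map $\phi(x)=k(x,\cdot)$. The search inspects candidates $\hat x_1,\dots,\hat x_N$ in order and may evaluate at most $T$ of them. An evaluation returns $R(\hat x_n)+\varepsilon_n$. We write $x_1,x_2,\dots$ for the evaluated designs.

Put $\phi_n=\phi(\hat x_n)$, and let $I_n\in\{0,1\}$ indicate that candidate $n$ is evaluated. Before step $n$, the GP posterior with unit noise parameter is
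$$V_n=I+\sum_{j<n}I_j\phi_j\phi_j^\top,\qquad \sigma_n(x)=\|\phi(x)\|_{V_n^{-1}},\qquad \mu_n(x)=\phi(x)^\top V_n^{-1}\sum_{j<n}I_j\phi_j\big(R(\hat x_j)+\varepsilon_j\big).$$
Other noise parameters are obtained by rescaling the kernel.

Let $\gamma\ge1$ bound $\frac12\log\det(I+\mathbf K)$ over the kernel matrices $\mathbf K$ of at most $T$ candidates, with repeats allowed. For a failure probability $\delta\in(0,1)$, set
$$L=\log(eN/\delta).$$
The symbol $\lesssim$ hides universal constants, and $\tilde O$ hides powers of $L$.

## 3 The Soft Search Model

We use the three components of an LDM.

**(i) A reservoir.** Candidates are drawn from a distribution $p$, which is accessed only by sampling.

**(ii) A surrogate.** This is the posterior of Section 2, fitted to all observations.

**(iii) An acquisition function.** Given an exploration coefficient $b$ and a target $\ell_n\in[-1,2]$, we measure in standard deviations how far the upper confidence bound falls short of the target:
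$$a_n(x)=\min\Big\{0,\ \frac{\mu_n(x)+b\,\sigma_n(x)-\ell_n}{\sigma_n(x)}\Big\},\qquad \eta=\frac1b. \tag{1}$$

Only three properties of this choice matter for calibration.

**Definition 2 (Soft rule).** *Suppose candidate $n$ is evaluated with probability $A_n=F_n(\mu_n(\hat x_n),\sigma_n(\hat x_n))$, where the functions $F_n$ are fixed in advance. The rule is $b$-soft if, for all $\mu,e\in\mathbb R$, $\sigma>0$ and $\lambda\ge1$:*

- *(S1) $F_n(\mu+e,\sigma)\le F_n(\mu,\sigma+|e|/b)$;*
- *(S2) $F_n(\mu,\lambda\sigma)\le\lambda^L\max\{F_n(\mu,\sigma),1/N\}$;*
- *(S3) $F_n(\mu,\sigma)=1$ whenever $\mu+b\sigma\ge2$.*

Condition (S1) says that uncertainty counts at least $b$ times as much as the mean. Applied twice, it shows that $F_n$ is nondecreasing in $\sigma$. Condition (S2) excludes hard thresholds.

**Proposition 1.** *The rule $A_n=\exp\{\eta\,a_n(\hat x_n)\}$ is $b$-soft. If $\hat x_n$ is a fresh draw from $p$, then given the past and given that it is evaluated, its law is exactly $\pi_n\propto p\,\exp\{\eta\,a_n\}$.*

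*Proof.* See Appendix B.1.

## 4 The Algorithm

The algorithm lowers the target slowly and samples from the tilted policy by rejection.

**Algorithm 1 (Tilted search with a descending target).** The inputs are $T$, $b$, $\delta$, a width $H$ and a mass $\kappa\in(0,1]$. Set $K=\lceil16(T+\log(1/\delta))/\kappa\rceil$ and $N=(3T+1)K$.

1. For each target $\ell=2,\,2-1/T,\,2-2/T,\dots,-1$, run a *block* of $K$ steps.
2. At step $n$, draw $\hat x_n\sim p$. With probability $\exp\{\eta\,a_n(\hat x_n)\}$, evaluate it and update the posterior.
3. Stop after $T$ evaluations. Return the inspected candidate $x_{\rm out}$ that maximises $\mu-H\sigma$ under the final posterior.

No normalising constant is computed. To save calls to the generator, one may draw $M=\lceil\log(1/\delta)/\kappa\rceil$ candidates once, and run the algorithm on the uniform distribution over this pool with mass parameter $1/M$.

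## 5 Theoretical Analyses

**Assumption 1 (Kernel, reward and noise).** *We have $0<k(x,x)\le1$, $|R|\le1$ and $\|R\|_k\le B$, where $B\ge1$. Each $\varepsilon_n$ is centred and 1-sub-Gaussian given the candidate stream, the past and $I_n$.*

**Assumption 2 (Reservoir coverage).** *The candidates are independent draws from $p$, and $R_\kappa\in[-1,1]$ satisfies $p(R\ge R_\kappa)\ge\kappa$.*

We measure regret by $\mathrm{Reg}_T=\sum_{t\le T}(R_\kappa-R(x_t))_+$. The remaining difference $\sup R-R_\kappa$ plays the role of the discovery gap of Yu et al. It can be taken to be zero if an optimal design has mass at least $\kappa$.

For a sufficiently large universal constant $C$, we take
$$b\ \ge\ 100\,CL^6\big(B+\gamma^{1/4}\big),\qquad H=CL^5\big(B+\sqrt\gamma/b\big). \tag{2}$$
In particular, $H\le b/(100L)$.

We compare the run with a *noiseless shadow*, which knows $R$ and performs fractional evaluations:
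$$W_n=I+\sum_{j<n}\bar A_j\phi_j\phi_j^\top,\qquad \bar A_n=F_n\big(R(\hat x_n),\|\phi_n\|_{W_n^{-1}}\big).$$
Given the stream, the shadow is deterministic. It is used only in the analysis.

**Lemma 1 (Stability).** *Under Assumption 1 and (2), for every fixed stream and every $b$-soft rule, with probability at least $1-\delta$,*
$$\sum_n\Big(\sqrt{A_n}-\sqrt{\bar A_n}\Big)^2\sigma_n^2(\hat x_n)\ \lesssim\ L^4\big(1+\gamma/b^2\big),$$
*where the sum is over the inspected candidates.*

The variances of the evaluated designs sum to $O(\gamma)$. In this sense, only a $1/b^2$ share of the design responds to the noise.

**Theorem 1 (Soft rules calibrate the surrogate).** *Suppose Assumption 1 and (2) hold. Fix a stream, a $b$-soft rule, and a set $\mathcal Y$ of at most $2N$ designs containing the candidates. With probability at least $1-\delta$, at every step of the run and at termination, all $x\in\mathcal Y$ satisfy*
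$$\boxed{\ |\mu_n(x)-R(x)|\ \le\ CL^5\Big(\underbrace{B}_{\text{fixed design}}+\underbrace{\sqrt\gamma/b}_{\text{adaptivity}}\Big)\,\sigma_n(x).\ }$$

Optimism requires the width to be below $b$. This gives $\sqrt\gamma/b\lesssim b$, which explains the fourth root.

**Theorem 2 (Regret).** *Suppose Assumptions 1 and 2 and (2) hold. With probability at least $1-3\delta$, Algorithm 1 makes exactly $T$ evaluations and*
$$\mathrm{Reg}_T\le1+4bL\sqrt{\gamma T}.$$
*On the same event, if $T>16b^2L^2\gamma$, then $R_\kappa-R(x_{\rm out})\le20HL\sqrt{\gamma/T}$.*

**Corollary 1.** *Let $B=O(1)$. The smallest $b$ allowed by (2) gives $\mathrm{Reg}_T=\tilde O(\gamma^{3/4}\sqrt T)$. The choice $b=100CL^6(B+\sqrt\gamma)$ gives width $\tilde O(1)$ and $\mathrm{Reg}_T=\tilde O(\gamma\sqrt T)$, and simple regret $\tilde O(\sqrt{\gamma/T})$ once $T>16b^2L^2\gamma$.*

The rarity $1/\kappa$ of good designs enters the number of proposals linearly, but enters these bounds only through $L$.

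**Feedback to the generator.** Suppose the generator is re-prompted at most $r$ times, at data-dependent steps, each time with the identity of one earlier candidate. Given its random seed, there are at most $(N+1)^{2r}$ possible streams, and the run follows each of them up to a stopping time. A union bound gives Theorem 1 with $L$ replaced by $(2r+1)L$. Here $\gamma$ must cover all these streams, and the noise condition is read given the seed. Theorem 2 then extends if every prompt gives mass at least $\kappa$ to $\{R\ge R_\kappa\}$.

## 6 Hard Instances

The lower bounds cover a wider family. Run Algorithm 1 with acceptance probability $f((\ell_n-\mu_n)/\sigma_n)$, where $f:\mathbb R\to[0,1]$ is nonincreasing and
$$f(z)\ge1/e\ \text{ for }z\le b,\qquad f(z)\le e^{1-z/b}\ \text{ for all }z. \tag{3}$$
This includes the acquisition in (1) with any coefficient $b'\ge0$ and any tilt $\eta\in(0,\infty]$, on setting $b=\max\{b',1/\eta\}$.

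**Theorem 3 (Sharpness).** *There is a universal $c>0$ with the following property. Let $\delta=1/T$, $\kappa=T^{-4}$, $d\ge L^2/c$, $T\ge d^3$ and $b\ge L$. Each statement below holds with probability at least $1/2$ on some instance with a linear kernel on $\mathbb R^d$, at most $d+1$ designs, $B=1$ and standard Gaussian noise.*

*(a) If $b\le c\,d^{1/4}/L^{3/2}$, the optimal design has mass $\kappa$ but is never evaluated, and $\mathrm{Reg}_T\ge cT/(L\sqrt d)$.*

*(b) For any $b\ge L$, $\mathrm{Reg}_T\ge c\min\{T,\,b\sqrt{dT}\}$.*

*(c) If $b\le c\sqrt d/L^3$, the run is not calibrated with width $c\sqrt d/(bL^2)$.*

Here $\gamma=O(d\log T)$ and $L=O(\log T)$. Part (a) shows that the threshold in (2) is necessary up to logarithms. By (a) and (b), every $b\ge L$ has worst-case regret $\tilde\Omega(\gamma^{3/4}\sqrt T)$. Part (c) matches the width in Theorem 1.

The mechanism behind (a) is simple. Each of $d$ ordinary designs is underestimated by about $\sigma/b$, because bad luck reduces how often it is evaluated. At a design that combines all of them, these small biases add up to about $\sqrt d/b$ standard deviations. When this exceeds $b$, the search overlooks that design.

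## 7 Related Work

### 7.1 Confidence and regret in kernel bandits

The width $\sqrt\gamma$ and the regret $\gamma\sqrt T$ come from Srinivas et al. (2010), Abbasi-Yadkori et al. (2011) and Chowdhury and Gopalan (2017). Whitehouse et al. (2023) tune the regulariser within this bound. Vakili, Scarlett and Javidi (2021) asked whether online intervals can be narrowed, and whether a simple variant of GP-UCB can attain $\sqrt{\gamma T}$. The lower bounds of Lattimore (2023) and Hu and Simchi-Levi (2026) settle the first question for worst-case designs. Theorem 1 answers it positively for soft rules with $b\approx\sqrt\gamma$. Theorem 2 closes half of the exponent gap in the second.

Wang and Zhang (2023) and Xu (2026) give lower bounds for particular tunings of GP-UCB. Ben Yahmed et al. (2026) show that LinUCB tolerates small coefficients on curved action sets.

The rate $\sqrt{\gamma T}$ is attained by splitting or discarding data (Valko et al., 2013; Li and Scarlett, 2022), and is essentially optimal (Ma and Scarlett, 2026). Maximum-variance sampling has simple regret $\sqrt{\gamma/T}$ (Vakili, Bouziani et al., 2021). Committing after such a phase gives regret $\gamma^{1/3}T^{2/3}$, which our bound improves when $\gamma\ll T^{2/5}$.

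### 7.2 Randomised acquisition

Boltzmann sampling of an acquisition function appears in Garcia-Barcos and Martinez-Cantin (2019), Bloor et al. (2026) and Yu et al. (2026). The last two bound its shortfall from exact maximisation. The standardised score in (1) goes back to Kushner (1964). Arm-dependent temperatures were introduced by Cesa-Bianchi et al. (2017) for independent arms.

### 7.3 Inference from adaptive experiments

Comparing an adaptive design with a deterministic one is the idea of Lai and Wei (1982). The closest work is Praharaj and Khamaru (2025), who prove such stability and a central limit theorem for a regularised EXP4 policy, in finite dimension and under a minimum-eigenvalue condition. We need neither condition, and our design need not be close to its shadow in operator norm. It is known that randomisation reduces selection bias (Russo and Zou, 2016), and that reward-seeking policies bias sample means downwards (Nie et al., 2018).

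Our potential is the S-divergence studied by Sra (2016). Lemma 3 is of the same kind as the adaptive sparsification theorem of Goranci et al. (2026); we prove the form we need directly.

## 8 Conclusion, Limitations, and Outlook

A soft tilt limits how much observation noise can shape the experimental design. This narrows the confidence band of the ordinary GP posterior, lowers the sufficient exploration coefficient from $\gamma^{1/2}$ to $\gamma^{1/4}$, and gives regret $\gamma^{3/4}\sqrt T$.

The regret theorem concerns the standardised acquisition (1). It does not cover a sharp tilt of the raw upper confidence bound, which violates (S2). The generator may receive only limited feedback, whereas Yu et al. allow it the full history. The powers of $L$ are large and have not been optimised. Theorem 3 concerns the family (3) with $b\ge L$, and we do not know whether another rule based on $(\mu,\sigma)$ alone can beat the exponent $3/4$.

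## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $I_n,\ A_n,\ \bar A_n$ | Evaluation indicator, its conditional probability, and the shadow weight |
| $V(w)$ | $I+\sum_jw_j\phi_j\phi_j^\top$ for a weight vector $w$ |
| $V_n,\ U_n,\ W_n$ | $V(w)$ for $w=(I_j)_{j<n}$, $(A_j)_{j<n}$, $(\bar A_j)_{j<n}$ |
| $\sigma_n,\ s_n,\ \bar s_n$ | Norm of $\phi_n$ under $V_n^{-1}$, $U_n^{-1}$, $W_n^{-1}$ |
| $e_n$ | Prediction error $\mu_n(\hat x_n)-R(\hat x_n)$ |
| $S_n$ | Noise sum $\sum_{j<n}I_j\varepsilon_j\phi_j$ |

## Appendix B: Detailed Proofs

### B.1 Proof of Proposition 1

The conditional law follows from Bayes' rule. Write $F_n=e^{1-v}$ with $v=\max\{1,(\ell_n-\mu)/(b\sigma)\}$. Condition (S3) is immediate.

If $\ell_n-\mu-e\le vb\sigma$ and $v\ge1$, then $\ell_n-\mu\le v(b\sigma+|e|)$. This gives (S1).

For (S2), put $v'=\min\{v,1+\log N\}\le L$. Then $F_n(\mu,\lambda\sigma)\le e^{1-v'/\lambda}\le e^{1-v'}\lambda^L$, because $1-1/\lambda\le\log\lambda$. ∎

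### B.2 Two concentration lemmas

Sections B.2–B.5 prove Lemma 1 and Theorem 1 together. We work in the span of $\phi(\mathcal Y)$, which has dimension at most $2N$. Let $\theta$ be the projection of $R$ onto this span. Then
$$\mu_n(x)-R(x)=\phi(x)^\top V_n^{-1}(S_n-\theta). \tag{4}$$
Since $\sigma_j\le1$, the determinant lemma gives
$$\sum_jI_j\sigma_j^2\le2\sum_jI_j\log(1+\sigma_j^2)\le4\gamma. \tag{5}$$

Let $\nu\le N+1$ be the index after the last inspected candidate. Let $\tau$ be the first $n<\nu$ with $|e_n|>b\sigma_n/(100L)$, or $\nu$ if there is none. The event $\{n<\tau\}$ is determined before $I_n$ is drawn. We prove calibration for all $n\le\tau$, and then deduce that $\tau=\nu$. Implied constants do not depend on $C$, once $C$ is large.

If $j<\tau$ and $A_j<1$, then (S3) gives $b\sigma_j<3+|e_j|$. Hence
$$\sigma_j\le4/b\quad\text{and}\quad|e_j|\le1/25. \tag{6}$$

**Lemma 2.** *With probability at least $1-\delta/3$, for all $n\le\tau$, we have $\max_{j<n}I_j\varepsilon_j^2\lesssim L$ and*
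$$\|S_n-\theta\|_{V_n^{-1}}^2+\sum_{j<n}A_j(e_j^2+\sigma_j^2)\lesssim L(B^2+\gamma).$$

*Proof.* The first claim is a union bound. By the Sherman–Morrison formula, $Z_n=\|S_n-\theta\|^2_{V_n^{-1}}$ satisfies
$$Z_1\le B^2,\qquad Z_{j+1}-Z_j=I_j\,\frac{2\varepsilon_je_j+\varepsilon_j^2\sigma_j^2-e_j^2}{1+\sigma_j^2}.$$
The sub-Gaussian exponential supermartingale and Ville's inequality give, uniformly in $n$,
$$\sum_{j<n}\frac{2I_j\varepsilon_je_j}{1+\sigma_j^2}\le\frac12\sum_{j<n}\frac{I_je_j^2}{1+\sigma_j^2}+O(L).$$
Together with (5), this proves the bound with $I_j$ in place of $A_j$.

Put $Y_j=e_j^2+\sigma_j^2$. For $j<\tau$, either $A_j=1$ or, by (6), $Y_j\le1$. In both cases $\mathbb E[e^{-I_jY_j}\mid\text{past}]\le e^{-A_jY_j/2}$. Ville's inequality now gives $\sum_{j<n}A_jY_j\le2\sum_{j<n}I_jY_j+O(L)$. ∎

**Lemma 3.** *There is a deterministic $\omega\lesssim\sqrt L/b$ such that, with probability at least $1-\delta/3$,*
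$$(1-\omega)U_n\preceq V_n\preceq(1+\omega)U_n\qquad\text{for all }n\le\tau.$$

*Proof.* Take an even integer $q\in[L+2,L+4]$, and set $y_0=10\sqrt q/b$ and $\omega=ey_0$. By (2), $\omega\le1/(100L)$. Let
$$\Psi_n=\operatorname{tr}\big[(U_n^{-1}(V_n-U_n))^q\big]\ge0,$$
and let $\tau'$ be the first $n$ at which the claimed comparison fails. We show that the conditional drift of $\Psi_n$ is at most $y_0^q$ for $n<\tau\wedge\tau'$. Since $\Psi_{\tau'}\ge\omega^q$, Markov's inequality then gives $\mathbb P(\tau'\le\tau)\le Ne^{-q}\le\delta/3$.

The operator $U_{n+1}$ is known before $I_n$ is drawn. Put
$$M=U_{n+1}^{-1/2}(V_n-U_n)U_{n+1}^{-1/2},\qquad\psi=U_{n+1}^{-1/2}\phi_n,\qquad P=\psi\psi^\top,\qquad m=\|\psi\|^2.$$
With $\zeta=I_n-A_n$ and $t=A_n/(1-A_nm)$,
$$\Psi_{n+1}=\operatorname{tr}[(M+\zeta P)^q],\qquad\Psi_n=\operatorname{tr}[((I+tP)M)^q].$$

If $A_n=1$, then $\zeta=0$. The matrix $M$ is obtained from $U_n^{-1/2}(V_n-U_n)U_n^{-1/2}$ by congruence with a contraction. This cannot increase a Schatten norm, so $\Psi_{n+1}\le\Psi_n$.

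If $A_n<1$, then $m\le2\sigma_n^2\le32/b^2$ by (6), and $qtm\le1/2$. Consider a product of $i\ge1$ factors $P$ and $r$ factors $M$, in any order. Its trace is $\prod_{l\le i}\psi^\top M^{r_l}\psi$ with $\sum_lr_l=r$. By Hölder's inequality, its absolute value is at most $m^{i-1}\psi^\top|M|^r\psi$.

Expand both powers. Use $\mathbb E\zeta=0$, and for $i\ge2$ use $\mathbb E|\zeta|^i\le A_n$ and $\binom qi\le\frac{q^2}2\binom{q-2}{i-2}$. This yields
$$\Psi_n\ge\operatorname{tr}M^q+\frac{qA_n}2\,\psi^\top|M|^q\psi,\qquad\mathbb E\Psi_{n+1}\le\operatorname{tr}M^q+\frac{q^2A_nm}2\,\psi^\top(|M|+mI)^{q-2}\psi.$$
The drift is therefore at most $\frac12qA_nm\,\sup_{y\ge0}\{qm(y+m)^{q-2}-y^q\}$. We have $m\le y_0/q$ and $eqm\le y_0^2$. So the expression in braces is nonpositive for $y\ge y_0$, and at most $y_0^q$ otherwise. Since $qm\le1$, the drift is at most $y_0^q$. ∎

From now on we work on the events of both lemmas. In particular, $|\sigma_j-s_j|\le\omega s_j$ for $j<\tau$.

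### B.3 Stability up to the stopping time

Fix $j<\tau$ and drop the index. Define
$$\alpha=\max\{A,\bar A\},\qquad\rho=\frac{|A-\bar A|}\alpha,\qquad g=\alpha\rho^2(s+\bar s)^2,\qquad\xi=\frac{|e|}b+2\omega s,$$
with $\rho=0$ if $\alpha=0$. The definition of $\tau$ and the bound on $\omega$ give $\xi\le s/(20L)$.

**Step 1: the process with the larger weight has the larger variance, up to an error.** Assume that $\alpha\ge2/N$ and $A\ne\bar A$.

If $A>\bar A$, then (S1) gives $F(R,\bar s)<A\le F(R,\sigma+|e|/b)$. Also $\max\{\bar A,1/N\}\le(1-\rho/2)A$. So (S2) gives
$$\sigma+|e|/b\ge\bar s\,(1+\rho/(2L)).$$
If $A<\bar A$, then $F(R+e,\sigma)<\bar A\le F(R+e,\bar s+|e|/b)$, and in the same way
$$\bar s+|e|/b\ge\sigma\,(1+\rho/(2L)).$$
Replacing $\sigma$ by $s$ and rearranging, in both cases
$$\operatorname{sign}(A-\bar A)\,(s-\bar s)\ge\frac{\rho(s+\bar s)}{5L}-\xi.$$

Multiply by $\alpha\rho(s+\bar s)$. If $\rho\ge1/2$, then $\alpha\rho(s+\bar s)\xi\le g/(10L)$. If $\rho<1/2$, then $\alpha\le2A$, and Young's inequality bounds the same term by $g/(10L)+5LA\xi^2$. Thus
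$$(A-\bar A)(s^2-\bar s^2)\ge\frac g{10L}-5LA\xi^2. \tag{7}$$

One of $A,\bar A$ is below one, so (6) and (S3) give $\min\{s,\bar s\}\le8/b$. Hence $(A-\bar A)^2s^2\bar s^2\le64g/b^2$. With (7) and (2), this gives
$$Q:=-\tfrac12(A-\bar A)(s^2-\bar s^2)+\tfrac14(A-\bar A)^2s^2\bar s^2\ \le\ -\frac g{40L}+3LA\xi^2+\frac3N. \tag{8}$$
Inequality (8) is trivial if $A=\bar A$. It also holds if $\alpha<2/N$, since then $Q\le2/N$ and $g\le8/N$.

**Step 2: a potential.** Let
$$\Phi_n=2\log\det\frac{U_n+W_n}2-\log\det U_n-\log\det W_n.$$
Then $\Phi_1=0$, and $\Phi_n\ge0$ by concavity. The variational formula for the inverse of a sum gives
$$\phi^\top(U+W)^{-1}\phi\le\min_{c\in[0,1]}\{c^2s^2+(1-c)^2\bar s^2\}\le s\bar s/2.$$
By the determinant lemma,
$$\Phi_{j+1}-\Phi_j\le\log\frac{(1+(A+\bar A)s\bar s/2)^2}{(1+As^2)(1+\bar A\bar s^2)}.$$
Since $s\bar s\le(s^2+\bar s^2)/2$, the numerator minus the denominator is at most $Q$. The denominator lies in $[1,4]$. So (8) gives
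$$\Phi_{j+1}-\Phi_j\le-\frac{g_j}{160L}+3LA_j\xi_j^2+\frac3N.$$
Summing, and using Lemma 2 and $\omega^2\lesssim L/b^2$,
$$\sum_{j<\tau}g_j\lesssim L+L^2\sum_{j<\tau}A_j\xi_j^2\lesssim L+\frac{L^4(B^2+\gamma)}{b^2}.$$
Finally, $b\ge B$ and $(\sqrt A-\sqrt{\bar A})^2\le\alpha\rho^2$. So there is a deterministic $D\ge1$ with
$$\sum_{j<\tau}\Big(\sqrt{A_j}-\sqrt{\bar A_j}\Big)^2s_j^2\le D,\qquad D\lesssim L^4(1+\gamma/b^2). \tag{9}$$

### B.4 Entropy of the designs near the shadow

Since $D$ may be large, (9) does not make $U_n$ and $W_n$ comparable. Instead, it limits how many essentially different posteriors can occur. We use two standard facts.

- *Matrix Bernstein inequality* (Tropp, 2012). Let $Z$ be a random symmetric $m\times m$ matrix with $\|Z\|\le J$ and $\|\mathbb EZ^2\|\le5J$, where $J\ge1$. The average of $O(J\log(2m))$ independent copies lies within $1/20$ of $\mathbb EZ$ in operator norm with positive probability.
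- *Maurey's lemma* (Pisier, 1981). In a Hilbert space, any point in the convex hull of vectors of norm at most $J$ is within $J/\sqrt l$ of an average of $l$ of them.

Fix $n$ and $x\in\mathcal Y$. Define
$$\mathcal W=\Big\{w\in[0,1]^{n-1}:\sum_j\big(\sqrt{w_j}-\sqrt{\bar A_j}\big)^2\|\phi_j\|^2_{V(w)^{-1}}\le D\Big\},\qquad u(w)=\frac{V(w)^{-1}\phi(x)}{\|\phi(x)\|_{V(w)^{-1}}}.$$

**Lemma 4.** *For each $r\in(0,1]$ there is a deterministic set $\mathcal F_r$ with $\log|\mathcal F_r|\lesssim DL^3/r^2$ such that every $w\in\mathcal W$ has some $z\in\mathcal F_r$ with $\|u(w)-z\|_{V(w)}\le r$.*

*Proof.* Put $V^{(i)}(w)=V(w)+(2^i-1)I$. Call a subset of $\mathcal W$ an *$i$-cell* if $V^{(i)}(w)\preceq2V^{(i)}(w')$ for all its members $w,w'$. The whole of $\mathcal W$ is a $\lceil\log_2N\rceil$-cell.

We first show that each $(i+1)$-cell splits into $\exp O(DL^2)$ many $i$-cells. Within an $(i+1)$-cell, $V^{(i)}(w)\preceq4V^{(i)}(w')$. Fix a member $w^\circ$, and put $G=V^{(i)}(w^\circ)$, $\psi_j=G^{-1/2}\phi_j$ and $\hat\psi_j=\psi_j/\|\psi_j\|$. Every member $w$ has $V(w)\preceq4G$. The triangle inequality through $\sqrt{\bar A_j}$ therefore gives the first of the bounds
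$$\sum_j\big(\sqrt{w_j}-\sqrt{w_j^\circ}\big)^2\|\psi_j\|^2\le10D,\qquad\sum_j(w_j+w_j^\circ)\psi_j\psi_j^\top\preceq5I, \tag{10}$$
and the second is immediate.

Consider $M(w)=\sum_j(w_j-w^\circ_j)\psi_j\psi_j^\top$. The indices with $|w_j-w_j^\circ|\le(w_j+w_j^\circ)/100$ contribute at most $1/20$ in operator norm. The other indices satisfy $|w_j-w_j^\circ|\le200(\sqrt{w_j}-\sqrt{w_j^\circ})^2$. Over them,
$$\sum|w_j-w_j^\circ|\,\|\psi_j\|^2\le J:=2000D.$$
Let $Z$ equal $J\operatorname{sign}(w_j-w_j^\circ)\hat\psi_j\hat\psi_j^\top$ with probability $|w_j-w_j^\circ|\|\psi_j\|^2/J$ for each such index, and zero otherwise. By (10), the matrix Bernstein inequality applies. So $M(w)$ is within $1/10$ of one of $(2N+1)^{O(DL)}$ matrices that do not depend on $w$.

If $w$ and $w'$ share an approximant, then
$$V^{(i)}(w)\preceq V^{(i)}(w')+G/5\preceq2V^{(i)}(w').$$
This gives the required splitting. Iterating, $\mathcal W$ is a union of $\exp O(DL^3)$ many $0$-cells.

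Now fix a $0$-cell and a member $w^\circ$, and take $G=V(w^\circ)$. Then (10) holds again. The vector $y=G^{1/2}u(w)$ has $\|y\|^2\le2$ and satisfies
$$y=\frac{G^{-1/2}\phi(x)}{\|\phi(x)\|_{V(w)^{-1}}}-\sum_j(w_j-w_j^\circ)\langle\psi_j,y\rangle\psi_j.$$
The first term has a fixed direction and norm at most $\sqrt2$. By Cauchy–Schwarz and (10),
$$\sum_j|w_j-w_j^\circ|\,|\langle\psi_j,y\rangle|\,\|\psi_j\|\le\sqrt{10D}\,\sqrt{10\|y\|^2}\le\sqrt{200D}.$$
Thus $y$ lies in the convex hull of at most $2N+3$ fixed vectors of norm $O(\sqrt D)$. Maurey's lemma gives an $(r/2)$-net of log-size $O(DL/r^2)$. Map it back by $G^{-1/2}$, use $V(w)\preceq2G$, and take the union over all $0$-cells. ∎

### B.5 Proof of Theorem 1 and Lemma 1

For fixed $y$ and $\lambda>0$, the process $\exp\{\lambda\langle y,S_n\rangle-\lambda^2\|y\|^2_{V_n}/2\}$ is a supermartingale starting at or below one.

For $1\le i\le i_1:=\lceil\log_2(2N)\rceil$, apply this to all $y\in\pm(\mathcal F_{2^{-i}}-\mathcal F_{2^{1-i}})$, for all $n$ and $x\in\mathcal Y$. We may take $\mathcal F_1=\{0\}$. Choose $\lambda=2^i\sqrt{\Lambda_i}$, where $\Lambda_i$ is a large constant times $4^iDL^3$. By a union bound, with probability at least $1-\delta/3$, all these vectors satisfy
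$$\langle y,S_n\rangle\le\sqrt{\Lambda_i}\,\big(2^{i-1}\|y\|_{V_n}^2+2^{-i}\big). \tag{11}$$

Let $n\le\tau$. Since $\|\phi_j\|_{U_n^{-1}}\le s_j$ for $j<n$, inequality (9) puts $w=(A_j)_{j<n}$ in $\mathcal W$. Let $u=u(w)$, and let $z_i$ be its approximant at scale $2^{-i}$. By Lemma 3, $\|z_i-z_{i-1}\|_{V_n}\lesssim2^{-i}$. So (11) gives $|\langle z_i-z_{i-1},S_n\rangle|\lesssim\sqrt{DL^3}$. The remainder satisfies $|\langle u-z_{i_1},S_n\rangle|\le\|S_n\|/N\lesssim\sqrt L$. Summing over $i$,
$$|\langle u,S_n\rangle|\lesssim L\sqrt{DL^3}\lesssim L^5(1+\sqrt\gamma/b).$$

Put $s(x)=\|\phi(x)\|_{U_n^{-1}}\le2\sigma_n(x)$. By (4),
$$\mu_n(x)-R(x)=s(x)\Big[\langle u,S_n\rangle-\langle u,\theta\rangle+\big\langle(U_n-V_n)u,\ V_n^{-1}(S_n-\theta)\big\rangle\Big].$$
The second term in the bracket is at most $B$ in absolute value, because $\|u\|\le\|u\|_{U_n}=1$. By Lemmas 2 and 3, the third is
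$$O\Big(\omega\sqrt{L(B^2+\gamma)}\Big)=O\big(L(1+\sqrt\gamma/b)\big).$$
So, for large $C$, we have $|\mu_n(x)-R(x)|\le H\sigma_n(x)$ for all $n\le\tau$ and $x\in\mathcal Y$.

If $\tau<\nu$, this bound at $n=\tau$ contradicts the definition of $\tau$, since $H\le b/(100L)$. Hence $\tau=\nu$, which proves Theorem 1. Lemma 1 now follows from (9). ∎

### B.6 Proof of Theorem 2

Call a candidate *good* if $R\ge R_\kappa$. Each of the following holds with probability at least $1-\delta$.

- The run is calibrated with width $H$, by Theorem 1 applied conditionally on the stream.
- Every block contains at least $T$ good candidates, by a Chernoff bound.
- No candidate with $A_n<\delta/N$ is evaluated.

By the third event, every evaluated candidate has $\ell_n-\mu_n(\hat x_n)\le bL\sigma_n$. Therefore
$$\ell_n-R(\hat x_n)\le2bL\sigma_n. \tag{12}$$
Once the target is at most $R_\kappa$, calibration forces every good candidate to be evaluated. The budget is thus exhausted no later than the first such block, and all evaluations have $\ell_n>R_\kappa-1/T$. Now (12), (5) and Cauchy–Schwarz give $\mathrm{Reg}_T\le1+4bL\sqrt{\gamma T}$.

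For the second claim, let $\ell$ be the final target and $\sigma_*=2\sqrt{\gamma/T}$. By (5), some evaluated design had standard deviation at most $\sigma_*$ when evaluated. By (12), its reward is at least $\ell-2bL\sigma_*$. Since $2bL\sigma_*<1$, this shows that $\ell<2$. The final value of $\mu-H\sigma$ at this design is at least $\ell-3bL\sigma_*$.

If $\ell-3bL\sigma_*\ge R_\kappa$, we are done, because $R(x_{\rm out})$ is at least the largest final value of $\mu-H\sigma$. Otherwise $\ell+1/T-R_\kappa\le4bL\sigma_*$. Some good candidate $z$ was rejected in the preceding block. At that time
$$(b-H)\sigma(z)\le\ell+1/T-R_\kappa,$$
so $\sigma(z)\le5L\sigma_*$. Variances only decrease, so the final value of $\mu-H\sigma$ at $z$ is at least $R_\kappa-10HL\sigma_*$. ∎

### B.7 Proof of Theorem 3

Each instance has $d$ *arms*, whose features are the standard basis vectors and whose rewards are $\theta_1,\dots,\theta_d$. Parts (a) and (c) add one further design $x^\circ$. One design is *rare*, with mass $\kappa$ in (a) and (b) and mass zero in (c). The other, *common*, designs share the remaining mass equally. Taking $c$ small makes $d$, $T$ and $L$ large.

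**Preliminaries.** Evaluate candidate $n$ when an independent uniform variable $u_n$ is at most its acceptance probability. With probability $1-O(1/T)$:

- all $u_n$ exceed $\delta/N=e^{1-L}$;
- the rare design is absent from the first $T^3$ steps;
- in the first $T^3$ steps of each block, every common arm has at least $T$ *marked* appearances, meaning those with $u_n\le1/e$.

Condition on a stream and uniforms with these properties. Consider the auxiliary run that has no budget and never evaluates $x^\circ$. It agrees with the real run until the latter stops or evaluates $x^\circ$.

Give each arm its own noise sequence. In the auxiliary run the arms then evolve independently. If arm $i$ has been evaluated $n_i$ times and its noise values sum to $X_i$, then
$$\sigma_i^2=\frac1{1+n_i},\qquad\mu_i-\theta_i=(X_i-\theta_i)\sigma_i^2.$$
Let $E_i$ be the event that, for every $l\le N$, the first $l$ noise values of arm $i$ sum to at most $5\sqrt{L(l+1)}$ in absolute value. It fails with probability at most $N^{-11}$. On $E_i$ we have $|\mu_i-\theta_i|\le b\sigma_i/2$, since $b\ge L$.

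On $E_i$, before and after any step $n>T^3$ with target $\ell$,
$$\frac{(\ell-\theta_i)_+}{3bL}\ \le\ \sigma_i\ \le\ \frac{2(\ell-\theta_i)_+}b+\frac2{\sqrt T}, \tag{13}$$
where the upper bound is for common arms.

The lower bound is trivial if the arm was never evaluated. Otherwise, (3) gives $\ell-\mu_i\le bL\sigma_i$ just before its last evaluation, and that evaluation divides $\sigma_i$ by at most $\sqrt2$. For the upper bound, take the latest block whose first $T^3$ steps are complete. Its target is at most $\ell+1/T$. Either all marked appearances there were evaluated, or one was rejected, and then $b\sigma_i/2<\ell+1/T-\theta_i$.

**Proof of (b).** Let arm 1 be rare, with reward $R_\kappa=\Delta=\min\{1,b\sqrt{d/T}/10\}$, and let the other rewards be zero. If the run stops within $T^3$ steps, its regret is $T\Delta$.

Otherwise, apply (13) at the final target $\ell$. If $\ell\le2\Delta$, every common arm has $1+n_i\ge4T/d$, which exceeds the budget in total. So $\ell>2\Delta$. Then $\Delta<1$ and
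$$n_1\le(3bL/\Delta)^2=900L^2T/d\le T/2.$$
The regret is at least $T\Delta/2$.

**The accumulated bias.** For (a) and (c), put $w=1/\sqrt d$ and $\Delta=w/(100L)$. In both cases the hypotheses give $2/\sqrt T\le\Delta/b$. For some $h\in[0,w]$, draw the $\theta_i$ independently and uniformly from $[h-w,h]$. Then $\|\theta\|\le1$. It suffices to prove each claim under this prior, since averaging then yields a fixed $\theta$.

Fix a step $n>T^3$ with target $\ell\ge h-\Delta$. Let $v_i(\vartheta)=\mathbb E[\sigma_i^2\mid\theta_i=\vartheta]$ at this step. We need two properties of $v_i$.

First, $v_i$ is nonincreasing. Couple two values of $\vartheta$ through the same noise. Whenever their counts are equal, the larger value has the same variance and a posterior mean at least as large. It is therefore evaluated whenever the smaller one is, and its count never falls behind.

Second, $v_i'(\vartheta)=\mathbb E[X_i\sigma_i^2\mid\theta_i=\vartheta]$. This is the classical likelihood-ratio identity: $n_i$ is a bounded stopping time for the arm's rewards, and $X_i$ is the Gaussian score.

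Integrating over the prior,
$$\mathbb E[X_i\sigma_i^2]=\frac{v_i(h)-v_i(h-w)}w\le0.$$
If $\ell<h+2\Delta$, then (13) gives
$$v_i(h)\le\Big(\frac w{20bL}\Big)^2+N^{-11},\qquad v_i(h-w)\ge(1-N^{-11})\Big(\frac{0.99\,w}{3bL}\Big)^2.$$
In that case the expectation is at most $-w/(10b^2L^2)$.

Put $g=\ell-h+w$. On $E_i$, we have $\sigma_i\le3g/b$ and $|X_i\sigma_i^2|\le15\sqrt L\,g/b$. Apply Hoeffding's inequality to the independent variables $X_i\sigma_i^2\mathbf 1_{E_i}$. The truncation changes each mean by at most $N^{-5}$. Also $\sum_i|\theta_i|\sigma_i^2\le3\sqrt d\,g/b$. So with probability $1-O(1/T)$, at all such steps simultaneously,
$$\sum_i(\mu_i-\theta_i)\le-\frac{dw}{10b^2L^2}\mathbf 1\{\ell<h+2\Delta\}+O\Big(\frac{L\sqrt d\,g}b\Big),\qquad\Big(\sum_i\sigma_i^2\Big)^{1/2}\le\frac{3\sqrt d\,g}b. \tag{14}$$

**Proof of (c).** Take $h=w$, and let the rare design have $\phi(x^\circ)=d^{-1/2}(1,\dots,1)$. While the target is at least $h+\Delta$, inequality (13) bounds the number of evaluations by $d(3bL/\Delta)^2<T$. The run therefore reaches a target in $[h+\Delta,h+2\Delta)$. There (14) gives
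$$\frac{R(x^\circ)-\mu(x^\circ)}{\sigma(x^\circ)}\ge\frac{\sqrt d}{40bL^2}-O(L)\ge\frac{\sqrt d}{80bL^2}.$$

**Proof of (a).** Let the rare design have $\phi(x^\circ)=\lambda(1,\dots,1)$ with $\lambda=b^2L/d$. Then $\lambda\sqrt d\le c^2/L^2$ and $\lambda d\ge4$. Choose $h$ to solve $\lambda d(h-w/2)=h+\Delta$, which gives $h\in[w/2,w]$.

By Hoeffding's inequality, $R(x^\circ)=\lambda\sum_i\theta_i$ lies within $\Delta/4$ of $h+\Delta$ with probability $1-O(1/T)$. Then $x^\circ$ beats every arm by at least $3\Delta/4$, and we take $R_\kappa=R(x^\circ)$.

For small $c$, inequality (14) gives
$$\mu(x^\circ)+bL\,\sigma(x^\circ)\le h+\frac{5\Delta}4+\frac g{500L}-10\Delta\,\mathbf 1\{\ell<h+2\Delta\}.$$
Since $g/(500L)=(\ell-h)/(500L)+\Delta/5$, the right-hand side is below $\ell$ for every $\ell\ge h-\Delta$. By (3), the acceptance probability of $x^\circ$ is then below $e^{1-L}<u_n$. So the real run never evaluates $x^\circ$ at these targets.

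Finally, some arm has $\theta_i\ge h-\Delta/2$, except with probability at most $e^{-d/(200L)}$. Some block has its target in $[h-\Delta,h-\Delta/2]$, and in that block every marked appearance of this arm is accepted. The budget is therefore exhausted before the target falls below $h-\Delta$. Hence $x^\circ$ is never evaluated, and
$$\mathrm{Reg}_T\ge\frac{3T\Delta}4=\frac{3T}{400L\sqrt d}.\qquad∎$$
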